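# Logarithmic storage capacity of a quantum perceptron with oscillating activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-frequency storage capacity of the quantum perceptron with readout $\sin(\lambda\,w\cdot x/\|w\|)$ and random binary patterns. A replica symmetric calculation by Benatti, Gharahi, Gramegna, Mancini and Parisi gives a capacity of order $\lambda^2$. We prove that the capacity is instead
$$\log_2\lambda+\log_2\log_2\lambda+\log_2\big(e\sqrt{2/\pi}\big)+o(1).$$
More precisely, for every stability threshold we give an explicit formula that exceeds the capacity by $\exp(-\Theta(\ln^2\lambda))$, and is therefore correct to all orders in $1/\lambda$. We also show that the earlier formula fails for every $\lambda\ge8$. The proofs do not use replicas.

## 1 Introduction and motivation

A classical perceptron with $N$ real weights can store about $2N$ randomly labelled patterns. Cover [1] found this by counting dichotomies. Gardner [2] recovered it from the volume of the admissible weights, in a calculation later made rigorous in [3]. Her method is now a common way to compare quantum perceptrons with classical ones, and it has produced capacities well above $2$ for non-monotonic readouts [4, 5].

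The largest enhancement appears in the work of Benatti et al. [5]. They modify the architecture of [6] so that the readout is a sinusoid of frequency $\lambda$, and obtain a closed formula for the capacity, which diverges with $\lambda$. Their derivation assumes replica symmetry, and they leave open the effect of its breaking. Since the constraints are far from convex, the formula need not give even the right order of growth.

Several related problems have been studied. For binary weights, the same activation is analysed in [7], where the capacity cannot exceed $1$. For real weights, a replica analysis of the teacher–student problem [8] predicts a learning transition near $\log_2\lambda+\log_2\log_2\lambda$. That prediction concerns labels produced by a teacher, not random labels. A variational formula for the positive-temperature free energy of spherical perceptrons with bounded continuous potentials is given in [9]; see also [10]. We do not use it, and we know of no rigorous evaluation of the capacity of the present model.

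In this work we compute that capacity, for the binary patterns of [5], up to an error smaller than every power of $1/\lambda$. The enhancement is unbounded, as claimed in [5], but only logarithmic: doubling the frequency asymptotically adds one pattern per weight.

Our upper bound uses Gordon's inequality [11] in the exponential form introduced by Stojnic [12]; see also [13]. For the lower bound we count minimum-norm points of the convex pieces of the solution set, and show that they are typically isolated. Truncating a Kac–Rice count by a comparison bound in a planted model is an idea of Huang and Sellke [14]. A related planting argument appears in [15], and counts of points pinned by constraints appear in [16]. Amplifying a small probability by concentration goes back to Frieze [17], and correcting errors with reserved weights to Kim and Roche [18].

## 2 Basic tools

This section fixes the model, the definition of capacity and the external results that we need.

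### 2.1 The oscillating perceptron

In the model of [5], a pattern $x\in\{\pm1\}^N$ is encoded in a joint eigenstate of $\sigma_z^{(1)},\dots,\sigma_z^{(N)}$. For a unit vector $w\in S^{N-1}$, the gate $\exp(-\frac{\mathrm i}{2}\lambda\, w\cdot\boldsymbol\sigma_z\otimes\sigma_y^{(\mathrm{out})})$ rotates an output qubit, whose readout is $\sin(\lambda w\cdot x)$.

Let the entries of the patterns $x^1,\dots,x^p$ and the labels $\xi^1,\dots,\xi^p$ be independent uniform signs. Given a stability threshold $\kappa\in[0,1)$, we call $w\in S^{N-1}$ a *solution* if
$$\xi^\mu\sin(\lambda\,w\cdot x^\mu)>\kappa,\qquad \mu=1,\dots,p. \tag{1}$$
The case treated in [5] is $\kappa=0$. Set
$$\ell=\frac{2\pi}{\lambda},\qquad \rho_\kappa=\frac{\arccos\kappa}{\pi},\qquad D_\rho=\frac\ell4+\Big[-\frac{\rho\ell}2,\frac{\rho\ell}2\Big]+\ell\mathbb Z .$$
Let $R$ be the $p\times N$ matrix with rows $\xi^\mu x^\mu$. It is a *sign matrix*, meaning that its entries are independent uniform signs. Condition (1) says that every coordinate of $Rw$ lies in the interior of $D_{\rho_\kappa}$.

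### 2.2 The storage capacity problem

The Gardner volume $V_N$ is the normalized spherical measure of the set of solutions. We take $p=\lfloor\alpha N\rfloor$ and let $N\to\infty$ at fixed $\alpha$ and $\lambda$. We write *w.h.p.* for "with probability tending to one". Define
$$\alpha_c^-(\lambda,\kappa)=\sup\{\alpha:\text{ for some }B<\infty,\ V_N\ge e^{-BN}\text{ w.h.p.}\},$$
$$\alpha_c^+(\lambda,\kappa)=\inf\{\alpha:\text{ w.h.p. there is no solution}\}.$$
Then $\alpha_c^-\le\alpha_c^+$. The capacity lies between these two numbers, whether it is defined by the existence of solutions or, as in [5], by the decay of $V_N$.

With $\phi$ the standard normal density, the formula obtained in [5] for $\kappa=0$ is
$$\alpha_{\rm rep}(\lambda)=\Big(\sum_{k\ge0}\int_0^{\ell}\omega^2\phi(\omega+k\ell)\,d\omega\Big)^{-1}\ \ge\ \frac{6}{\ell^2}=\frac{3\lambda^2}{2\pi^2}. \tag{2}$$
The lower bound is Chebyshev's integral inequality, since $\omega^2$ increases and $\phi(\omega+k\ell)$ decreases on $[0,\ell]$.

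### 2.3 Probabilistic inequalities

We write $\|\cdot\|$ for the Euclidean and operator norms, and $d(\cdot,A)$ for the Euclidean distance to a set $A$. Gaussian vectors and matrices have independent standard normal entries. We use Gaussian concentration and the bounded differences inequality. We also use that a Gaussian or sign matrix with at most $p$ rows and $p$ columns has norm $O(\sqrt p)$, except with probability exponentially small in $p$. Three further results are needed.

**Gordon's inequality** [11]. Let $X_{ij},Y_{ij}$ be finite centred Gaussian arrays with equal variances. Suppose that $\mathbb EX_{ij}X_{ik}\le\mathbb EY_{ij}Y_{ik}$, and that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ for $i\neq l$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$.

**Šidák's inequality** [19]. A centred jointly Gaussian family satisfies $\mathbb P(|X_i|\le c_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le c_i)$.

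**Restricted isometry** [20, Theorem 5.2]. There is an absolute constant $c>0$ with the following property. Let $X$ be a $p\times n$ sign matrix and let $s\le cn/\ln(ep/s)$. With probability at least $1-2e^{-cn}$, every $y$ with at most $s$ nonzero entries satisfies $\frac12\|y\|\le n^{-1/2}\|X^Ty\|\le\frac32\|y\|$.

## 3 Quantum storage capacity

### 3.1 The capacity at high frequency

For $0<\rho\le1/2$, define
$$\alpha_\star(\lambda,\rho)=\min_{0<t<1-\rho}\ \frac{\ln\big(1+\frac{\lambda^2}{2\pi t^2}\big)}{-2\ln(\rho+t)}. \tag{3}$$

**Theorem 1.** *For every $\kappa\in[0,1)$ there are $c,C,\lambda_0>0$ such that, for all $\lambda\ge\lambda_0$,*
$$\alpha_\star(\lambda,\rho_\kappa)-e^{-c\ln^2\lambda}\ \le\ \alpha_c^-(\lambda,\kappa)\ \le\ \alpha_c^+(\lambda,\kappa)\ \le\ \alpha_\star(\lambda,\rho_\kappa)-e^{-C\ln^2\lambda}.$$

The upper bound is proved in Appendix B and the lower bound in Appendices C and D. Both use the lemmas of Appendix A.

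We first evaluate (3). Here and in the appendices, $L=\ln\lambda$ is sufficiently large and $\rho\in[\rho_{\min},1/2]$, where $\rho_{\min}=\rho_\kappa/2$. Positive constants $c,C,c_i,C_i$ depend only on $\kappa$, and the unnumbered ones may change from line to line. In estimates as $N\to\infty$, the symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\lambda$.

The quotient in (3) diverges at both ends of the interval, so the minimum is attained. From now on, $t$ denotes a minimizer and
$$a=\sqrt{2\pi}\,t/\lambda .$$
The function $s\mapsto\frac12\ln(1+\lambda^2/2\pi s^2)+\alpha_\star\ln(\rho+s)$ is nonnegative and vanishes at $t$. Hence
$$\tfrac12\ln(1+a^{-2})+\alpha_\star\ln(\rho+t)=0,\qquad \frac{\alpha_\star t}{\rho+t}=\frac1{1+a^2}. \tag{4}$$
The quotient in (3) is always at least $\ln(\lambda^2/2\pi)/(2\ln(1/\rho))$, and its value at $1/L$ is asymptotically the same. Together with (4), this gives
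$$\alpha_\star\sim\frac{L}{\ln(1/\rho)},\qquad t\asymp\frac1L,\qquad a\asymp\frac1{\lambda L}. \tag{5}$$
Inserting the minimizer for $\rho'$ into the quotient for $\rho$ shows that
$$\alpha_\star(\lambda,\rho)\le\alpha_\star(\lambda,\rho')+CL(\rho-\rho'),\qquad\rho_{\min}\le\rho'\le\rho. \tag{6}$$

The second equation in (4) gives $t=\rho(\alpha_\star-1)^{-1}(1+O(a^2))$. The first then becomes
$$\frac{(\alpha_\star-1)^{\alpha_\star-1}}{\rho^{\alpha_\star-1}\,\alpha_\star^{\alpha_\star}}=\frac{\lambda}{\sqrt{2\pi}}\,\big(1+O(a^2)\big).$$
Since $\alpha^\alpha/(\alpha-1)^{\alpha-1}=e\alpha(1+O(1/\alpha))$, taking logarithms yields the following consequence of Theorem 1.

**Corollary 2.** *With logarithms in base $1/\rho_\kappa$,*
$$\alpha_c^\pm(\lambda,\kappa)=\log\lambda+\log\log\lambda+\log\frac{e}{\rho_\kappa\sqrt{2\pi}}+O\Big(\frac{\ln\ln\lambda}{\ln\lambda}\Big).$$
*For $\kappa=0$ the base is $2$ and the constant is $\log_2(e\sqrt{2/\pi})\approx1.117$.*

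### 3.2 A bound at every frequency

Theorem 1 does not specify $\lambda_0$. A count in the spirit of [1] gives a weaker bound with explicit constants. It will also handle localized weights in Appendix B.

**Lemma 3.** *Let $p\ge N$, and let $z^1,\dots,z^p\in\mathbb R^N$ be nonzero vectors of norm at most $B\sqrt N$. The number of $\xi\in\{\pm1\}^p$ for which some $u$ with $\|u\|\le1$ satisfies $\xi^\mu\sin(z^\mu\cdot u)>0$ for all $\mu$ is at most*
$$\Big[e^{3/2}\,\frac pN\,\big(1+\sqrt{2/\pi}\,B\big)\Big]^N .$$

*Proof.* Choose one such $u$ for each $\xi$. Consider the hyperplanes $z^\mu\cdot u=s_\mu+\pi k$, with $k\in\mathbb Z$. If the shift $s\in\mathbb R^p$ is small, the chosen points lie in distinct open cells of this arrangement.

Let $S$ be a set of indices, possibly empty, whose vectors $z^\mu$ are linearly independent. For $k\in\mathbb Z^S$, let $u_{S,k}$ be the minimum-norm point of the intersection of the corresponding hyperplanes. It does not depend on $s_\mu$ for $\mu\notin S$. We may therefore choose $s$ so that no $u_{S,k}$ lies on a hyperplane with index outside $S$.

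The minimum-norm point of the closure of a cell is a nonnegative combination of the inward normals of its active constraints. By Carathéodory's theorem, it is a strictly positive combination of linearly independent ones, so it equals some $u_{S,k}$. The pair $(S,k)$ determines the cell. Indeed, the point $u_{S,k}$ fixes the slabs with $\mu\notin S$, and the signs of its coefficients fix the others. It thus suffices to count the pairs with $\|u_{S,k}\|\le1$.

By Gram–Schmidt orthogonalization, $\|u_{S,k}\|^2=\sum_i(\pi k_i-b_i)^2/h_i^2$. Here $h_i\le B\sqrt N$, and $b_i$ depends on $k$ only through $k_1,\dots,k_{i-1}$. For every real $b$,
$$\sum_{k\in\mathbb Z}e^{-(\pi k-b)^2/2B^2}\le1+\sqrt{2/\pi}\,B.$$
Summing from the last index to the first, we get
$$\#\{k:\|u_{S,k}\|\le1\}\le\sum_ke^{N(1-\|u_{S,k}\|^2)/2}\le e^{N/2}\big(1+\sqrt{2/\pi}\,B\big)^N.$$
Finally, there are at most $\sum_{j\le N}\binom pj\le(ep/N)^N$ sets $S$. ∎

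**Theorem 4.** *Let $\lambda>0$ and $\alpha\ge1$. If $2^\alpha>e^{3/2}\alpha(1+\sqrt{2/\pi}\,\lambda)$, then $\alpha_c^+(\lambda,0)\le\alpha$. In particular, $\alpha_c^+(\lambda,0)<\alpha_{\rm rep}(\lambda)$ for every $\lambda\ge8$.*

*Proof.* Condition on the patterns and apply Lemma 3 with $z^\mu=\lambda x^\mu$. Each label vector has probability $2^{-p}$, which proves the first claim.

Now take $\alpha=3\lambda^2/2\pi^2$. At $\lambda=8$, the left side of the hypothesis exceeds $800$ and the right side is below $330$. For $\lambda\ge8$, the logarithm of their ratio has derivative at least $(2\alpha\ln2-3)/\lambda>0$. The hypothesis thus holds at this load, and also at a slightly smaller one. The second claim follows from (2). ∎

For example, at $\lambda=100$ the capacity is at most $12.2$, whereas (2) exceeds $1500$.

## 4 Conclusions and outlook

The storage capacity of the oscillating perceptron grows logarithmically with the frequency. It is given by (3) up to an error $\exp(-\Theta(\ln^2\lambda))$, and Theorem 1 shows that this order of the error cannot be improved. The pseudo quantum advantage of [5] therefore exists, but reaching a load $\alpha$ at $\kappa=0$ requires a frequency of order $2^\alpha/\alpha$.

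We have not proved that $\alpha_c^-=\alpha_c^+$ exactly, and at moderate frequencies we have only the upper bound of Theorem 4. Our lower bound is also non-constructive. In view of the hardness phenomena found in [7], it would be interesting to know which loads efficient algorithms can reach.

## A Two comparison lemmas

In the appendices, $D=D_\rho$ and $d(z)=d(z,D)$ for real $z$. Thus $d(v,D^p)^2=\sum_\mu d(v_\mu)^2$.

**Lemma 5.** *Let $G\in\mathbb R^{p\times n}$, $g\in\mathbb R^p$ and $h\in\mathbb R^n$ be independent and Gaussian. Let $A\subset\mathbb R^p$ be closed, and let $P$ be the identity or the orthogonal projection onto a hyperplane through the origin. The pair $(A,P)$ may be random, provided it is independent of $(G,g,h)$. For $\theta,\delta>0$, set*
$$A'=\{z\in\operatorname{ran}P:d(z,A)\le\delta\},\qquad\mathcal E=\{\theta PGu\in A'\text{ for some }u\in S^{n-1}\}.$$

*(i) We have $\mathbb P(\mathcal E)\le2\,\mathbb P\big(d(\theta Pg,A')\le\theta\|h\|\big)$.*

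*(ii) Suppose that $\mathbb Ee^{-d(\theta g,A)^2/2\sigma^2}\le e^{\psi(\sigma)}$ for all $\sigma>0$, where $\psi$ is concave and differentiable with $\psi'>0$. Then, for every $\sigma>0$,*
$$\mathbb P(\mathcal E)\le3\,e^{(\delta+\theta)\sqrt{\psi'(\sigma)/\sigma}}\,\big(1+\theta^2/\sigma^2\big)^{n/2}e^{\psi(\sigma)} .$$

*Proof.* Condition on $(A,P)$. We may assume that $A'$ is nonempty. Put
$$\Phi=\min_u d(\theta PGu,A')=\min_{u,\,z\in A'}\ \max_{y}\ y\cdot(\theta Gu-z),$$
where $y$ ranges over the unit vectors in $\operatorname{ran}P$.

Let $\zeta$ be an independent standard normal variable. The covariance of $y\cdot Gu+\zeta$ exceeds that of $y\cdot g+h\cdot u$ by $(1-y\cdot y')(1-u\cdot u')$. This is nonnegative and vanishes for $u=u'$. Apply Gordon's inequality to finite sets of indices $i=(u,z)$ and $j=y$, and pass to the limit. It follows that $\Phi+\theta\zeta$ stochastically dominates $d(\theta Pg,A')-\theta\|h\|$. Since $\mathcal E=\{\Phi=0\}$ and $\mathbb P(\zeta\le0)=1/2$, this proves (i).

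The same domination gives, for every $s>0$,
$$\mathbb P(\mathcal E)\,e^{s^2\theta^2/2}\le\mathbb Ee^{s\theta\|h\|}\;\mathbb Ee^{-s\,d(\theta Pg,A')}. \tag{7}$$
We choose $s^2=\psi'(\sigma)/\sigma$. From $s\theta\|h\|\le\frac{\theta^2\|h\|^2}{2(\sigma^2+\theta^2)}+\frac{s^2(\sigma^2+\theta^2)}2$ we get
$$\mathbb Ee^{s\theta\|h\|}\le(1+\theta^2/\sigma^2)^{n/2}e^{s^2(\sigma^2+\theta^2)/2}.$$

Next, $d(\theta g,A)\le d(\theta Pg,A')+\delta+\theta\|g-Pg\|$. Given $(A,P)$, the event $\|g-Pg\|\le1$ is independent of $Pg$ and has probability at least $2/3$. Hence
$$\mathbb Ee^{-s\,d(\theta Pg,A')}\le\tfrac32e^{s(\delta+\theta)}\,\mathbb Ee^{-s\,d(\theta g,A)} .$$

Finally, use the identity $e^{-sx}=\sqrt{2/\pi}\,s\int_0^\infty e^{-s^2b^2/2-x^2/2b^2}\,db$ for $x\ge0$, and bound $\psi$ by its tangent at $\sigma$:
$$\mathbb Ee^{-s\,d(\theta g,A)}\le\sqrt{2/\pi}\,s\int_{\mathbb R}e^{-s^2b^2/2+\psi(\sigma)+\psi'(\sigma)(b-\sigma)}\,db=2e^{\psi(\sigma)-s^2\sigma^2/2}.$$
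Inserting these three estimates into (7) proves (ii). ∎

To check the hypothesis of (ii), we use Poisson summation. If $\phi_\theta$ is the $N(0,\theta^2)$ density, then
$$\ell\sum_{k\in\mathbb Z}\phi_\theta(z+k\ell)=1+2\sum_{k\ge1}e^{-k^2\lambda^2\theta^2/2}\cos(k\lambda z). \tag{8}$$
For $\lambda\theta\ge2$, any $b\in\mathbb R$ and a scalar Gaussian $g$, it follows that
$$\mathbb Ee^{-d(b+\theta g)^2/2\sigma^2}\le\big(1+3e^{-\lambda^2\theta^2/2}\big)\,m(\sigma), \tag{9}$$
where
$$m(\sigma)=\frac1\ell\int_0^\ell e^{-d(z)^2/2\sigma^2}dz=\rho+\frac{2\sigma}\ell\int_0^{(1-\rho)\ell/2\sigma}e^{-s^2/2}ds .$$
The first expression shows that $m'>0$. The second has the form $\rho+\sigma f(1/\sigma)$ with $f$ concave, so $m$ and $\ln m$ are concave. By (5) and the Gaussian tail lower bound,
$$m(a)=\rho+t-t\,\mathbb P\big(|g|>(1-\rho)\ell/2a\big)\le(\rho+t)\big(1-e^{-C_1L^2}\big). \tag{10}$$

The second lemma compares Gaussian and binary patterns by Lindeberg's replacement method, in the form popularized in [21].

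**Lemma 6.** *Fix $\lambda,\rho,\alpha$ and $\varepsilon>0$. Let $p=\lfloor\alpha N\rfloor$, $n\le N$ and $b\in\mathbb R^p$. Let $T$ be a nonempty set of vectors $w\in\mathbb R^n$ with $\|w\|\le1$ and $\|w\|_\infty\le N^{-2/5}$. Put*
$$\Phi(X)=\frac1N\inf_{w\in T}d(b+Xw,D^p)^2 .$$
*There is a number $\Phi_0$ such that $\mathbb P(|\Phi(X)-\Phi_0|>\varepsilon)\le e^{-\gamma N}$ for $N\ge N_0$, both when $X$ is Gaussian and when $X$ is a sign matrix. The constants $\gamma>0$ and $N_0$ do not depend on $n$, $b$ or $T$.*

*Proof.* The function $d^2$ is periodic and Lipschitz. Choose a smooth periodic $f$ with $|f-d^2|\le\varepsilon'$, and an $\varepsilon'$-net $T'\subset T$ with at most $(3/\varepsilon')^N$ points. Define
$$F(X)=-\frac1{\beta N}\ln\sum_{w\in T'}\exp\Big(-\beta\sum_\mu f\big(b_\mu+(Xw)_\mu\big)\Big).$$
Take $\varepsilon'$ small and then $\beta$ large, independently of $N,n,b,T$. Then $|F-\Phi|\le\varepsilon/3$ whenever the operator norm bound of Section 2.3 holds.

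The third derivative of $F$ in any one entry of $X$ is $O(N^{-1}N^{-6/5})$. The two laws have the same first two moments. Replacing the $O(N^2)$ entries one at a time and using Taylor's formula, we see that the two expectations of $F$ differ by $O(N^{-1/5})$.

Changing one row changes $F$ by $O(1/N)$. By the bounded differences inequality, under either law $F$ is within $\varepsilon/3$ of its mean, except with exponentially small probability. We take $\Phi_0$ to be the Gaussian mean of $F$. ∎

## B Proof of the upper bound in Theorem 1

Take $\rho=\rho_\kappa$, $\alpha=\alpha_\star-e^{-2C_1L^2}$ and $r_0=L^2/\lambda$. We show that w.h.p. there is no solution.

Given $w\in S^{N-1}$, let $I$ index its $\lceil N^{4/5}\rceil$ entries of largest modulus, and write $w=(w_I,w')$. Then $\|w'\|_\infty\le N^{-2/5}$. There are $e^{o(N)}$ possible sets $I$.

**Weights with $\|w'\|\le r_0$.** Let $\Lambda$ be the diagonal matrix with entries $\sqrt2$ on $I$ and $\sqrt2\,r_0$ elsewhere. Then $w=\Lambda u$ with $\|u\|\le1$. Moreover, $\|\lambda\Lambda x^\mu\|\le2L^2\sqrt N$ for large $N$. By Lemma 3, these weights realize at most $e^{o(N)}(CL^3)^N$ label vectors. Since $2^p\ge e^{cLN}$, w.h.p. none of them is a solution.

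**Weights with $\|w'\|\ge r_0$.** Put $n=N-|I|$. Fix $b\in\mathbb R^p$ and $\theta\in[r_0,1]$. We apply Lemma 5(ii) with $P$ the identity, $A=D^p-b$, $\sigma=a$ and $\delta=\delta_0\sqrt N$. By (9), we may take
$$\psi=p\big(\ln m+3e^{-L^4/2}\big).$$
By (4) and (10),
$$\tfrac12\ln(1+a^{-2})+\alpha\ln m(a)+3\alpha e^{-L^4/2}\le e^{-2C_1L^2}\ln\frac1\rho-\alpha e^{-C_1L^2}+3\alpha e^{-L^4/2}<0 .$$
Since $\psi'(a)=O(N)$, the resulting probability is exponentially small if $\delta_0=\delta_0(\lambda)>0$ is small enough. This holds uniformly in $b$ and $\theta$.

Let $T=\{w'\in\mathbb R^n:r_0\le\|w'\|\le1,\ \|w'\|_\infty\le N^{-2/5}\}$. A union bound over a grid of values of $\theta$ with mesh $1/N$ shows that, for Gaussian $G$,
$$\inf_{w'\in T}d(b+Gw',D^p)\ge\tfrac12\delta_0\sqrt N$$
w.h.p., uniformly in $b$. By Lemma 6, the same infimum for a sign matrix exceeds $\frac14\delta_0\sqrt N$ except with probability $e^{-\gamma N}$, again uniformly in $b$.

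Now fix $I$ and a point $\hat w$ of a $1/N$-net of the unit ball of $\mathbb R^I$. Condition on the columns $R_I$ and take $b=R_I\hat w$. There are $e^{o(N)}$ pairs $(I,\hat w)$, so w.h.p. the last bound holds for all of them. Replacing $\hat w$ by a point $w_I$ within distance $1/N$ changes $b$ by at most $\|R\|/N=O(1)$. Hence there is no solution of this second kind either. ∎

## C Approximate solutions for Gaussian patterns

**Proposition 7.** *There is $c_0>0$ such that the following holds for all large $\lambda$ and all $\rho\in[\rho_{\min},1/2]$. If $G$ is a $p\times N$ Gaussian matrix with $p\le\alpha_\star(\lambda,\rho)N$, then w.h.p.*
$$\min_{w\in S^{N-1}}d(Gw,D^p)\le e^{-c_0L^2}\sqrt N .$$

Adding rows increases the distance. Throughout this appendix we may therefore take
$$\alpha=\alpha_\star+e^{-L^2},\qquad p=\lfloor\alpha N\rfloor .$$
By (4) and (5), the number $\Sigma=\frac12\ln(1+a^{-2})+\alpha\ln(\rho+t)$ satisfies
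$$-Ce^{-L^2}\le\Sigma\le-\tfrac12e^{-L^2}. \tag{11}$$

The set $D^p$ is a disjoint union of boxes, whose preimages under $G$ are convex. We shall count the minimum-norm points of these preimages. Section C.1 introduces the law of the fields and Lagrange multipliers at such a point. Section C.2 proves an isolation property under this law, and Sections C.3 and C.4 carry out the count. We write $P_y$ for the orthogonal projection onto $y^\perp$.

### C.1 The law of a single constraint

Define a probability law $\mathsf Q$ on pairs $(v,y)$ as the sum of two parts, with a common normalizing constant $M$.

- In the first part, $y=0$ and $v$ lies in the interior of $D$, with weight $M^{-1}\phi(v)\,dv$.
- In the second part, $v$ is an endpoint of $D$ and $y$ points into $D$. That is, $y>0$ at left endpoints and $y<0$ at right endpoints. The weight is $M^{-1}\phi(v-y)e^{-y^2/2a^2}dy$.

Set $z=v-y$ and
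$$\beta_0=\alpha\,\mathsf Q(y\ne0),\qquad\beta_1=\alpha\,\mathbb E[vy],\qquad\beta_2=\alpha\,\mathbb E[y^2].$$

By (8) with $\theta=1$, the two parts have unnormalized masses $\rho$ and $\sqrt{2\pi}a/\ell=t$, up to factors $1+O(e^{-\lambda})$. Up to such a factor, the density of $y$ given $y\ne0$ is that of $N(0,a^2)$.

Given a nonzero value of $y$, the variable $z$ lies in a coset of $\ell\mathbb Z$, with weights proportional to $\phi$. Therefore $\mathbb E[e^{z^2/4}\mid y]\le C$. The derivative of (8) also gives $\mathbb E[z\mid y]=O(e^{-\lambda})$. Using (4), we conclude that $\mathbb Ev^2\le C$ and
$$M=\rho+t+O(e^{-\lambda}),\qquad 1-\beta_0,\ \beta_1,\ \beta_2=\frac{a^2}{1+a^2}+O(e^{-L^2}). \tag{12}$$
In particular, $0<1-\beta_0\le2\beta_1$.

### C.2 Isolation

**Lemma 8.** *There is $c_1\in(0,1/4]$ such that the following holds with $\theta_1=e^{-c_1L^2}$. Let $(v,y)\sim\mathsf Q^{\otimes p}$, and let $\tilde G$ be an independent $p\times(N-1)$ Gaussian matrix. Suppose that $q^2+\theta^2=1$ and $\theta>0$, and that $\theta\ge\theta_1$ if $q>0$. Then, uniformly in such $(q,\theta)$,*
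$$\mathbb P\big(\exists u\in S^{N-2}:\ d(qv+\theta P_y\tilde Gu,D^p)\le N^{1/3}\big)=O(1/N).$$

*Proof.* We use Lemma 5 with $A=D^p-qv$, $P=P_y$ and $\delta=N^{1/3}$. In each use of part (ii), the first exponential factor is $e^{o(N)}$. We choose constants $K$, $c_2$, $K'$, $\tau$ and $c_1$, in this order. Inside one-coordinate expectations, $(v,y)\sim\mathsf Q$ and $g$ is an independent scalar Gaussian.

**Case 1: $\lambda\theta\ge K$.** Use (9), (10) and part (ii) with $\sigma=a$. The exponential rate of the bound is at most
$$\Sigma+\frac12\ln\frac{a^2+\theta^2}{a^2+1}+3\alpha e^{-\lambda^2\theta^2/2}.$$
If $\theta\ge\lambda^{-1/2}$, this is at most $\Sigma+3\alpha e^{-\lambda/2}$, which is negative by (11). Otherwise it is at most $-L/2+1+CLe^{-K^2/2}$. This is negative for a sufficiently large constant $K\ge2$.

**Two estimates for $\lambda\theta\le K$.** Let $c_2=\pi\rho_{\min}/(5K)$ and $\theta'=c_2\theta$. Then
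$$1-|q|\le\theta^2\le\theta'\le\rho_{\min}\ell/10\le\ell/20 .$$
Note also that the gaps of $D$ have length at least $\ell/2$.

Suppose that $q>0$. Consider the event that $y=0$, $|v|\le1$, $v$ is within $\theta'$ of a right endpoint of $D$, and $3c_2\le g\le4c_2$. It has probability at least $c\lambda\theta$. On this event, $qv+\theta g$ exceeds that endpoint by an amount between $\theta'$ and $5\theta'$. Hence
$$\mathbb P\big(y=0,\ d(qv+\theta g)\ge c_2\theta\big)\ge c\lambda\theta\qquad(q>0). \tag{13}$$

Suppose that $q<0$. Consider the event that $y=0$, $|v|\le1$, $v$ lies in the middle half of its interval, and $|g|\le c_2$. On this event, $d(-v)\ge\ell/8$ and $|qv+\theta g+v|\le\ell/10$. Hence
$$\mathbb P\big(y=0,\ d(qv+\theta g)>0\big)\ge c\qquad(q<0). \tag{14}$$

**Case 2: $\lambda\theta\le K$, and either $q<0$ or $\lambda\theta\ge K'/L$.** On $\{y=0\}$, the variable $v$ has density at most $C\phi$. So does $qv+\theta g$, because $q^2+\theta^2=1$. Let $\gamma=\mathbb P(y=0,\ d(qv+\theta g)>0)$. By (8), for all $\sigma>0$,
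$$\mathbb Ee^{-d(qv+\theta g)^2/2\sigma^2}\le1-\gamma+C\int_{\mathbb R\setminus D}e^{-d(s)^2/2\sigma^2}\phi(s)\,ds\le1-\gamma+C\lambda\sigma .$$
Apply part (ii) with $\psi(\sigma)=p(C\lambda\sigma-\gamma)$, at $\sigma=1/(\lambda L)$. The rate is at most
$$\ln(1+\lambda L\theta)-\alpha\gamma+C .$$
For $q<0$, this is at most $\ln(1+KL)-cL+C\le-1$, by (14). For $q>0$, (13) gives $\alpha\gamma\ge c\lambda L\theta$. Since $\lambda L\theta\ge K'$, the rate is again at most $-1$ if $K'$ is large enough.

**Case 3: $q>0$ and $\theta_1\le\theta\le K'/(\lambda L)$.** Here $\theta\le Ca$, and we use part (i). Every point of $A'$ is orthogonal to $y$. Therefore, for any $\tau$, the event $d(\theta P_yg,A')\le\theta\|h\|$ implies
$$d(qv+\theta g-\tau y,D^p)\le\big(\theta^2\|h\|^2+\tau^2\|y\|^2\big)^{1/2}+N^{1/3}+\|g-P_yg\| . \tag{15}$$
The square of the left side is a sum of independent bounded terms. By Chebyshev's inequality, (15) has probability $O(1/N)$ provided that, for some constant $\tau$,
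$$\alpha\,\mathbb E\,d(qv+\theta g-\tau y)^2\ge\theta^2+\tau^2\beta_2+\tfrac12\theta_1^3 . \tag{16}$$
We now prove (16), with $\tau\ge2$.

By (13) and (5), the event $y=0$ contributes at least $c\alpha\lambda\theta^3\ge c_3\theta^3/a$ to the left side.

On $\{y\neq0\}$, let
$$Y=\operatorname{sgn}(y)\,\big[\tau y+(1-q)v-\theta g\big].$$
This is the outward displacement of $qv+\theta g-\tau y$ from the endpoint $v$. It equals the distance to $D$ when $0\le Y\le\ell/4$. Thus
$$d(qv+\theta g-\tau y)^2\ge Y^2-Y^2\mathbf 1_{Y<0}-Y^2\mathbf 1_{Y>\ell/4}.$$
We estimate the three terms in turn.

For the first term, $2(1-q)\ge\theta^2$ and $\beta_0+\tau\beta_1\ge1$ give
$$\alpha\,\mathbb E[Y^2;y\ne0]\ge\tau^2\beta_2+2\tau(1-q)\beta_1+\theta^2\beta_0\ge\tau^2\beta_2+\theta^2 .$$

For the other two, put $\Xi=|z|+|g|$. Since $v=z+y$ and $0\le1-q\le\theta$,
$$\tau|y|-\theta\Xi\le Y\le(\tau+1)|y|+\theta\Xi . \tag{17}$$
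By Section C.1, $\mathbb E[e^\Xi\mid y]\le C$, and the density of $|y|$ given $y\neq0$ is at most $C/a$. Using $s^2\le e^s$ for $s\ge0$, and $\beta_0\le1$, we obtain
$$\alpha\,\mathbb E[Y^2;Y<0,\ y\neq0]\le\frac Ca\int_0^\infty\theta^2e^{-\tau s/\theta}ds=\frac{C\theta^3}{\tau a}.$$
The constant does not depend on $\tau$. We fix $\tau$ so that the right side is at most $c_3\theta^3/2a$.

Finally, (17) and $\theta\le Ca$ give $\mathbb P(Y>sa\mid y\ne0)\le Ce^{-cs^2}$ for $s\geq0$. Since $\ell/a\asymp L$,
$$\alpha\,\mathbb E[Y^2;Y>\ell/4,\ y\ne0]\le e^{-4c_1L^2}=\theta_1^4$$
for a sufficiently small $c_1\in(0,1/4]$.

Altogether, the left side of (16) exceeds $\theta^2+\tau^2\beta_2$ by at least $c_3\theta^3/2a-\theta_1^4\ge\theta_1^3/2$. ∎

### C.3 An exact first moment

Fix $\nu=\beta_1N$. Take $S\subset\{1,\dots,p\}$ with $1\le j=|S|\le N$, and a nonzero vector $v_S\in(\partial D)^S$. Let $G_S$ consist of the rows of $G$ indexed by $S$. Define
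$$y_S=\nu(G_SG_S^T)^{-1}v_S,\qquad y_{S^c}=0,\qquad w=G^Ty/\nu,\qquad v=Gw .$$
The vector $v$ agrees with $v_S$ on $S$. We call $(S,v_S)$ an *anchor* if $y_\mu$ points into $D$ for all $\mu\in S$, and $v_\mu$ is interior to $D$ for all $\mu\notin S$.

For an anchor, if $Gw'$ lies in the same box of $D^p$ as $v$, then
$$\nu\,w\cdot(w'-w)=y\cdot(Gw'-v)\ge0.$$
So $w$ is the unique minimum-norm point of the preimage of that box. Since $w$ determines $v$ and $S$, **each box has at most one anchor**.

We write $\int d(v,y)$ for the sum over $S$ and $v_S$, followed by integration over inward $y_S$ and interior $v_{S^c}$.

**Lemma 9.** *For every measurable $F\ge0$,*
$$\mathbb E\sum_{\rm anchors}F(G,w)=\int_{v\cdot y>0}J(v,y)\ \mathbb E\Big[\Delta\,F\big(r^{-1}v\omega^T+P_y\tilde GP_\omega,\ r\omega\big)\Big]\,d(v,y),$$
*where $r=\sqrt{v\cdot y/\nu}$ and*
$$J(v,y)=\frac{\nu^{N+1-j}\,r^N}{\|y\|^{N+1}}\ \frac{(N-1)!}{2^{N/2}\Gamma(N/2)\,(N-j)!}\ \frac{e^{-\|v\|^2/2r^2}}{(2\pi r^2)^{(p-1)/2}} .$$
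*Here $\omega$ is uniform on $S^{N-1}$, and $\tilde G$ is an independent $p\times N$ Gaussian matrix. For each $(v,y)$, the weight $\Delta\ge0$ is a function of $(\omega,\tilde G)$ with*
$$\mathbb E\Delta=1,\qquad\mathbb E\Delta^2=\frac{N(N+1)}{(N-j+1)(N-j+2)} .$$

*Proof.* We first consider only the rows in $S$. Write $H=G_S$, and regard $v,y$ as vectors in $\mathbb R^j$. For a test function $f\ge0$, the substitution $v=HH^Ty/\nu$ gives
$$\int\mathbb Ef\big(v,\nu(HH^T)^{-1}v,H\big)dv=\nu^{-j}\int\mathbb E\big[\det(HH^T)f(HH^Ty/\nu,y,H)\big]dy. \tag{18}$$

Fix $y\neq0$ on the right side and put $\hat y=y/\|y\|$. We can write
$$H=\chi\,\hat y\omega^T+(P_yg)\,\omega^T+P_y\tilde HP_\omega ,$$
where $\chi,\omega,g,\tilde H$ are independent. Here $\chi^2$ is chi-square with $N$ degrees of freedom, $\omega$ is uniform, and $g,\tilde H$ are Gaussian. Then $w=r\omega$ with $r=\chi\|y\|/\nu$, and
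$$v=\frac{\chi^2\|y\|}{\nu}\,\hat y+rP_yg,\qquad H=r^{-1}v\omega^T+P_y\tilde HP_\omega .$$
In particular, $v\cdot y=\nu r^2$ and $v\cdot\hat y=r\chi$. The vector $v$ is independent of $(\omega,\tilde H)$, and its density on $\{v\cdot y>0\}$ is
$$\frac\nu{\|y\|}\,\frac{\chi^{N-2}}{2^{N/2}\Gamma(N/2)}\,\frac{e^{-\|v\|^2/2r^2}}{(2\pi r^2)^{(j-1)/2}},\qquad\chi=\frac{\nu r}{\|y\|}.$$

Moreover, $\det(HH^T)$ equals $\chi^2$ times the Gram determinant of $P_y\tilde HP_\omega$, viewed as a $(j-1)\times(N-1)$ Gaussian matrix. That determinant is distributed as a product of independent chi-square variables with $N-j+1,\dots,N-1$ degrees of freedom. Its mean is $(N-1)!/(N-j)!$. Dividing it by its mean defines $\Delta$, which has the stated moments.

Inserting these formulas into (18) identifies the law of $(\nu(HH^T)^{-1}v,H)$ for almost every $v$. Both this law and the expression found for it are covariant under
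$$(v,y,H)\mapsto(sOv,sOy,OH),\qquad s>0,\quad O\text{ orthogonal}.$$
These maps act transitively on nonzero $v$. The identification thus holds for every $v\ne0$.

Given $H$, the remaining rows are independent and Gaussian. Their fields $v_\mu$ are $N(0,r^2)$ and are independent of their components orthogonal to $\omega$. Multiplying by these densities and summing over $(S,v_S)$ proves the formula. ∎

### C.4 Proof of Proposition 7

Let $W=\{w:|\|w\|-1|\le N^{-1/4}\}$. For a sufficiently large constant $C_2$, call an anchor *isolated* if:

- $w\in W$ and $\|G\|\le C_2\sqrt p$;
- every $w'\in W$ with $Gw'\in D^p$ satisfies $\|w'-w\|\le3\theta_1$.

Let $Z$ be the number of isolated anchors.

**A lower bound on $\mathbb EZ$.** Let $\mathcal T$ be the set of $(v,y)$ such that $\|v\|^2\le Cp$ and
$$|j-\beta_0N|,\quad|v\cdot y-\beta_1N|,\quad\big|\|y\|^2-\beta_2N\big|\ \le N^{2/3}.$$
Then $\mathsf Q^{\otimes p}(\mathcal T)\to1$. On $\mathcal T$ we have $1\le j\le N$, $r=1+O(N^{-1/3})$ and $\mathbb E\Delta^2=O(1)$.

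The density of $\mathsf Q^{\otimes p}$ with respect to $d(v,y)$ is
$$J_0=M^{-p}(2\pi)^{-p/2}\exp\big(-\|v-y\|^2/2-\|y\|^2/2a^2\big).$$
By Stirling's formula, uniformly on $\mathcal T$,
$$\frac1N\ln\frac J{J_0}=\alpha\ln M+(1-\beta_0)\ln\frac{\beta_1}{1-\beta_0}-\frac12\ln\beta_2+\frac12-\beta_0-\beta_1+\frac{(1+a^{-2})\beta_2}2+o(1).$$
By (12), the constant on the right differs from $\Sigma$ by at most $C\lambda^3e^{-L^2}$. By (11), it follows that $J\ge e^{-\theta_1N/2}J_0$ on $\mathcal T$.

Now draw $(v,y)\sim\mathsf Q^{\otimes p}$. On $\mathcal T$, put $G=r^{-1}v\omega^T+P_y\tilde GP_\omega$ and $w=r\omega$. We claim that both isolation conditions hold w.h.p. The first follows from $\|G\|\le\|v\|/r+\|\tilde G\|$.

Suppose that $w'$ violates the second. Its angle with $\omega$ is then at least $2\theta_1$. Round this angle to a point $\varphi$ of a grid in $[2\theta_1,\pi)$ with mesh $N^{-1/4}$. For some unit vector $u\perp\omega$,
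$$d\big(v\cos\varphi+P_y\tilde Gu\sin\varphi,\ D^p\big)=O(N^{1/4}).$$
Given $\omega$, the restriction of $\tilde G$ to $\omega^\perp$ is Gaussian. By Lemma 8 and a union bound over the $O(N^{1/4})$ grid points, this event has probability $o(1)$. This proves the claim.

By the Cauchy–Schwarz inequality, the exceptional event within $\mathcal T$ still has mass $o(1)$ after weighting by $\Delta$. Lemma 9 therefore gives
$$\mathbb EZ\ge(1-o(1))\,e^{-\theta_1N/2}\ge e^{-\theta_1N}. \tag{19}$$

**A deterministic upper bound on $Z$.** Index the boxes of $D^p$ by $k\in\mathbb Z^p$. Two isolated anchors, in boxes $k$ and $k'$, satisfy
$$\tfrac\ell2\|k-k'\|\le\|v-v'\|\le3C_2\theta_1\sqrt p .$$
Hence $\|k-k'\|_1\le\|k-k'\|^2\le\varepsilon p$, with $\varepsilon=C\lambda^2\theta_1^2<1$. Each box has at most one anchor, so
$$Z\le\sum_{k\in\mathbb Z^p}\varepsilon^{\|k\|_1-\varepsilon p}=\varepsilon^{-\varepsilon p}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^p\le e^{\theta_1N}. \tag{20}$$

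**Concentration.** By (19) and (20), $\mathbb P(Z>0)\ge e^{-2\theta_1N}$. Let $\Phi(G)=\min_{\|w\|=1}d(Gw,D^p)$. On $\{Z>0\}$, normalizing the vector $w$ of an isolated anchor gives $\Phi\le N^{1/3}$.

The function $\Phi$ is $1$-Lipschitz in the entries of $G$. Each of its two tails at distance $s$ from the mean therefore has probability at most $e^{-s^2/2}$. The lower tail bound forces $\mathbb E\Phi\le N^{1/3}+2\sqrt{\theta_1N}$. The upper tail bound then gives $\Phi\le3\sqrt{\theta_1N}$ w.h.p. This proves Proposition 7 with $c_0=c_1/3$. ∎

## D Proof of the lower bound in Theorem 1

We turn the approximate solutions into a set of exact solutions for binary patterns, of volume $e^{-O(N)}$. Put
$$\delta=e^{-c_0L^2},\qquad\eta=\delta^{1/4},\qquad\rho=\rho_\kappa-\lambda\eta/\pi,\qquad\alpha=(1-2\eta)\,\alpha_\star(\lambda,\rho).$$
Every point at distance less than $\eta$ from $D=D_\rho$ is interior to $D_{\rho_\kappa}$. By (5) and (6),
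$$\alpha\ge\alpha_\star(\lambda,\rho_\kappa)-C\lambda L\eta\ge\alpha_\star(\lambda,\rho_\kappa)-e^{-cL^2}.$$
It therefore suffices to prove that $V_N\ge e^{-O(N)}$ w.h.p. at the load $\alpha$.

Split the columns of $R$ into blocks $R_1,R_2,R_3$ of widths $n_1=N-n_2-1$, $n_2=\lfloor\eta N\rfloor$ and $1$.

**Step 1: an approximate solution.** Since $p\le\alpha_\star(\lambda,\rho)n_1$, Proposition 7 applies to a $p\times n_1$ Gaussian matrix. Multiplying this matrix on the right by an independent uniform orthogonal matrix preserves its law. It also turns a chosen minimizer into a uniform unit vector, whose entries are w.h.p. at most $N^{-2/5}$ in modulus.

The Gaussian bound thus holds with the minimum restricted to such vectors. By Lemma 6, w.h.p. there is $w_0\in S^{n_1-1}$ with $d(R_1w_0,D^p)\le2\delta\sqrt N$. Since $\|R_1\|\le C\sqrt p$ w.h.p., we can write
$$(1-\delta)R_1w_0=v-f,\qquad v\in D^p,\qquad\|f\|\le C\delta\sqrt{LN}. \tag{21}$$

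**Step 2: correcting the errors.** Let $s=\lfloor\eta^2N\rfloor$ and $B=n_2^{-1/2}R_2^T$. Since $\eta\ln(e\alpha/\eta^2)$ is small, the restricted isometry bound for $s$-sparse vectors holds w.h.p.

We use a standard argument from compressed sensing. Split any $y\in\mathbb R^p$ into blocks $y_0,y_1,\dots$ of $s$ entries each, in decreasing order of modulus. Then $\sum_{i\ge1}\|y_i\|\le\|y\|_1/\sqrt s$, and
$$\|y_0\|\le2\|By_0\|\le2\|By\|+3\sum_{i\ge1}\|y_i\|.$$
Consequently,
$$\|y\|\le2\|By\|+4\|y\|_1/\sqrt s\qquad\text{for all }y .$$
The right side is the support function of the compact convex set
$$\{R_2u+f':\ \|u\|\le2/\sqrt{n_2},\ \|f'\|_\infty\le4/\sqrt s\}.$$
This set therefore contains the unit ball. By (21), we can write $f=R_2u+f'$ with
$$\|u\|^2\le C\delta^2L/\eta\le\delta/2,\qquad\|f'\|_\infty\le C\delta\sqrt L/\eta\le\eta/4 .$$
Let $R'=(R_1,R_2)$ and $w_1=((1-\delta)w_0,u)\in\mathbb R^{N-1}$. Then
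$$\|R'w_1-v\|_\infty\le\eta/4,\qquad1-\delta\le\|w_1\|\le1-\delta/2 .$$

**Step 3: the Gardner volume.** Define
$$U=\{u'\in\mathbb R^{N-1}:\ \|u'\|\le\delta/4,\ \|R'u'\|_\infty\le\eta/4\}.$$
For $u'\in U$, complete $w_1+u'$ to a unit vector $w$ by adding a positive last coordinate. This coordinate is at most $\sqrt{3\delta}\le\eta/4$. The entries of $R_3$ are signs, so $\|Rw-v\|_\infty\le3\eta/4$. Hence $w$ is a solution.

It remains to bound the volume of $U$. Take $u'=\sigma g/\sqrt N$, with $g$ Gaussian and $0<\sigma\le\eta/4$. By Šidák's inequality,
$$\mathbb P\big(\|R'u'\|_\infty\le\eta/4\ \big|\ R\big)\ge(2/3)^p.$$
If $\sigma$ is small enough, independently of $N$, then $\mathbb P(\|u'\|>\delta/4)\le\frac12(2/3)^p$. The density of $u'$ is at most $(N/2\pi\sigma^2)^{(N-1)/2}$. It follows that $U$ has Lebesgue measure at least $e^{-O(N)}N^{-N/2}$.

Lifting $w_1+U$ to the sphere does not decrease its measure, and the sphere has total area $e^{O(N)}N^{-N/2}$. Thus $V_N\ge e^{-O(N)}$ w.h.p., which completes the proof of Theorem 1. ∎
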